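# The Speed of Inhibition Sets the Capacity for Robust Memory in Excitatory–Inhibitory Networks of Binary Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A stored memory is useful only if the network returns to it after a perturbation and holds it under noise. We ask when this is possible for $N$ binary neurons that obey Dale's law and store $\alpha N$ random patterns with a fixed margin and weight vectors of bounded norm. The answer depends on the ratio $r$ of inhibitory to excitatory update rates. When the two populations have the same coding level, we prove an explicit formula for the robust capacity as a function of $r$, optimized over all connectivities. Below this capacity there are networks in which all but a bounded number of the memories correct a small fixed fraction of arbitrarily placed errors and survive weak noise for a time exponential in $N$. Above it, either storage is impossible or almost every memory is destabilized by switching a vanishing fraction of the neurons. With equal coding levels, constant external drive and 80% excitatory neurons, robustness costs no capacity exactly when $r\ge4$. Without drive, and for any fixed coding levels, robust memory at a positive load exists if and only if $r>\max\{1,(\mathrm{CV_{exc}}/\mathrm{CV_{inh}})^2\}$, where CV is the coefficient of variation of activity across memories.

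## Introduction

Cortical neurons receive large excitatory and inhibitory currents that nearly cancel. In randomly connected networks, this cancellation is maintained by rapid feedback between the two populations [1]. Rubin, Abbott and Sompolinsky [2] found a second route to balance. Their replica calculation indicates that a sign-constrained neuron can classify extensively many patterns with a margin of order one only if its synapses are strong and balanced, and only below a critical load $\alpha_b$. They connected such neurons into associative memory networks, found in simulations that noise tolerance persists up to $\alpha_b$, and raised the problem of combining robust memory with fast balanced dynamics.

The difficulty is that a margin is a static property. With sign-constrained synapses of order $1/\sqrt N$, switching off a small fixed fraction of the excitatory neurons changes every input by order $\sqrt N$, which no margin can absorb. The memory survives only if feedback restores the balance before the pattern is erased. That feedback must pass through the same synapses that store the patterns.

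Here we determine when storage and feedback are compatible. For equal coding levels we obtain the exact capacity at every inhibitory speed. For undriven networks with arbitrary coding levels we obtain the exact speed at which extensive robust memory becomes possible. The upper bounds cover every network with a fixed margin and bounded weight norms, however it was learned.

## Results

The network has $fN$ excitatory (E) and $(1-f)N$ inhibitory (I) neurons with states $s_i\in\{0,1\}$. The input to neuron $i$, relative to its threshold, is

$$h_i(s)=\sum_{j\ne i}J_{ij}s_j-\theta_i .\tag{1}$$

Dale's law requires $J_{ij}\ge0$ for $j\in E$ and $J_{ij}\le0$ for $j\in I$. Neurons are updated at the times of independent Poisson clocks, of rate $1$ in E and rate $r>0$ in I. An updated neuron becomes active if $h_i(s)+\sigma Z\ge0$ and silent otherwise, where $Z$ is a fresh standard Gaussian variable.

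The network is *undriven* if all $\theta_i=1$. In a *driven* network the $\theta_i$ are arbitrary, so each neuron may receive a constant external current. The model of [2] is the undriven network with $r=1$.

There are $P=\lfloor\alpha N\rfloor$ memories $\xi^\mu$. Their entries are independent and equal to $1$ with probability $p_E$ or $p_I$, the coding levels. The parameters $f,p_E,p_I\in(0,1)$, $r$ and $\alpha$ are fixed as $N\to\infty$. A network is *admissible* if it obeys Dale's law and, for constants $\kappa,\Gamma>0$,

$$\sum_jJ_{ij}^2\le\Gamma^2,\qquad(2\xi_i^\mu-1)\,h_i(\xi^\mu)\ge\kappa\qquad\text{for all }i,\mu .$$

These are the norm bound and the output robustness of [2].

Let $n(t)$ be the Hamming distance between the state and $\xi^\mu$. We call this memory *robust* if the following hold from every initial state with $n(0)\le\delta N$, with positive constants that do not depend on $N$ or $\mu$.

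- For every $\varepsilon>0$, all large $N$ and all $\sigma\le\sigma_0$, with probability at least $1-e^{-c_\varepsilon N}$,
$$n(t)\le Cn(0)e^{-ct}+\big(Ce^{-c/\sigma^2}+\varepsilon\big)N\qquad\text{for all }t\le e^{c_\varepsilon N}.\tag{2}$$
- For $\sigma=0$, the state equals $\xi^\mu$ from time $C\log N$ on, with probability tending to one.

A load is *achievable* if, for some choice of the constants and with probability tending to one, there is an admissible network in which all but $o(N)$ memories are robust. The *robust capacity* $\alpha_{\rm rob}$ is the supremum of the achievable loads, or zero if there are none.

### Why strong synapses make memories fragile

We first give the intuition. Let $S_i^E$ and $S_i^I$ be the sums of $|J_{ij}|$ over excitatory and inhibitory $j$. Suppose that a perturbation leaves every neuron far below threshold. Active neurons then switch off at their update rates, so $h_i$ changes at the rate $rp_IS_i^I-p_ES_i^E$. If every neuron is far above threshold, the rate is $(1-p_E)S_i^E-r(1-p_I)S_i^I$. Both perturbations are opposed when

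$$\frac{S_i^E}{S_i^I}<r\,\min\Big\{\frac{p_I}{p_E},\ \frac{1-p_I}{1-p_E}\Big\}.\tag{3}$$

Stability thus limits the total excitatory weight, whereas storage is most efficient when all synapses are used equally.

### Capacity as a function of inhibitory speed

Let $p_E=p_I=p$. Let $y$ equal $1$ with probability $p$ and $-1$ otherwise, independently of $Z$. Define

$$\frac1{\alpha_0}=\min_\Delta\mathbb E(Z-y\Delta)_+^2,\qquad D(\rho)=\min_B\Big[f\,\mathbb E(Z-B)_+^2+(1-f)\,\mathbb E(Z+\rho B)_+^2\Big].\tag{4}$$

Here $\alpha_0$ is Gardner's unconstrained capacity [3], and $\rho$ stands for the ratio $S^E_i/S^I_i$. At $\rho_0=f/(1-f)$ we have $D=1/2$, which gives the classical sign-constrained capacity [4]. The balanced capacity of [2] is $\alpha_b=\alpha_0D(1)$.

**Theorem 1.** *Let $p_E=p_I$.*

*(a) For driven networks,*

$$\alpha_{\rm rob}=\alpha_0\,D\Big(\min\Big\{r,\frac f{1-f}\Big\}\Big).\tag{5}$$

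*(b) For undriven networks, $\alpha_{\rm rob}=\alpha_b$ if $r>1$, and $\alpha_{\rm rob}=0$ if $r\le1$.*

*In both cases the following hold with probability tending to one. For $\alpha<\alpha_{\rm rob}$, some admissible network has only a bounded number of memories that are not robust. For $\alpha>\alpha_{\rm rob}$ and any choice of constants, no admissible network has more than $o(N)$ robust memories.*

For $f=0.8$ and $p=1/2$, eq. 5 gives these rounded values.

| $r$ | $\to0$ | $1$ | $2$ | $\ge4$ |
|---|---|---|---|---|
| $\alpha_{\rm rob}$ | 0.20 | 0.75 | 0.94 | 1 |

For $f\ge1/2$, the balanced capacity acquires a second meaning. It is the robust capacity of a driven network whose populations are equally fast, although such a network is under no static constraint to balance its recurrent inputs.

### The critical speed for self-sustained memory

Without drive, storage forces $p_ES_i^E\approx p_IS_i^I$, and eq. 3 becomes a condition on $r$ alone. Put

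$$r^\star=\max\{1,\phi^2\},\qquad\phi^2=\Big(\frac{\mathrm{CV_{exc}}}{\mathrm{CV_{inh}}}\Big)^2=\frac{p_I(1-p_E)}{p_E(1-p_I)} .$$

**Theorem 2.** *For undriven networks and any $f,p_E,p_I$, the robust capacity is positive if and only if $r>r^\star$.*

*Suppose that $r\le r^\star$. Put $\nu=0$ if $r\le1$ and $\nu=1$ otherwise, and fix $\alpha,\kappa,\Gamma,T>0$ and $\sigma\ge0$. With probability tending to one, all but $o(N)$ memories of every admissible undriven network collapse in the following sense. If a random set of order $N^{3/4}\sqrt{\log N}$ excitatory neurons is set to $\nu$, then, with probability tending to one, all but $o(N)$ of the neurons updated by time $T$ are in state $\nu$. If $\sigma>0$, this collapse starts spontaneously from the uncorrupted memory with probability at least $\exp(-N^{3/4}\log^3N)$.*

The network therefore falls toward silence if $r\le1$, and toward full activity if $1<r\le\phi^2$. The harmful perturbations are random, while the errors corrected in eq. 2 are arbitrary.

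### How robust networks restore balance

In the networks we construct, the neurons form finitely many blocks. Each weight vector is the sum of a part shared by its block and an individual part. The individual parts are so incoherent that $n$ errors disturb far fewer than $n$ neurons through them. The shared parts turn the errors into one common input per block, which can be of order $\sqrt N$.

Under eq. 3, the population as a whole opposes a joint displacement of these common inputs. Differences between blocks are removed by a small set of inhibitory *sentinel* neurons, which have reduced margins and project only within their block. Sentinels store the memories like all other neurons. Once the common inputs are smaller than the ordinary margin, the remaining errors decay (*SI*, sections 3 and 4).

## Discussion

The need for sufficiently fast inhibition is familiar from the mean-field theory of random balanced networks, and the saturation argument behind eq. 3 follows the treatment of large perturbations in [1]. Battaglia and Treves [5] identified a conflict between stability and capacity in autoassociative networks and proposed multiplicative inhibition as a remedy. Balanced memory networks have been studied by mean-field methods [6] and built by numerical optimization [7]. These studies concern particular families of connections. Theorems 1 and 2 give matching upper and lower bounds over all admissible ones.

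Margins have long been related to basins of attraction [8]. Rigorous results on energy barriers and error correction exist for the Hebbian Hopfield model, which has no sign constraints [9,10]. Rigorous limits have also been derived for balanced networks that store no patterns [11]. To our knowledge, eq. 5 is the first exact storage capacity that includes the dynamical stability of excitation and inhibition.

Since $r^\star\ge1$, the recurrent model of [2] has zero robust capacity in our sense, for every learning rule. This does not contradict the simulations reported there, which used a few thousand neurons and distortions that preserve the mean activity of each population. At equal coding levels, any speed advantage for inhibition recovers the whole capacity $\alpha_b$. With unequal coding levels the demand can be severe. The excitatory fraction $0.8$ is optimal in [2] when $\phi=4$, and an undriven network with these statistics needs $r>16$.

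Several limits should be noted. The constants $\delta$ and $\sigma_0$ are small and we have not estimated them. The construction is not a biological learning rule, and the model has no transmission delays. For driven networks with $r<1$, the failure proved above capacity is a macroscopic excursion caused by $o(N)$ errors; a later return is not excluded. For unequal coding levels we have found the critical speed of undriven networks, but the exact capacity remains open.

## Methods

### Notation

"W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set sizes are treated as even integers; rounding changes total weights by $O(N^{-1/2})$ and affects no estimate. By Hoeffding's inequality, w.h.p. every neuron and every memory has activity frequencies within $o(1)$ of their expectations.

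Let $p_j$ and $r_j$ be the coding level and update rate of neuron $j$. Let $\varsigma_j=\pm\sqrt{p_j(1-p_j)}$, with the plus sign on E. Put

$$X_{\mu j}=\frac{\xi_j^\mu-p_j}{\varsigma_j\sqrt N},\qquad J_{ij}=\frac{w^i_j}{\varsigma_j\sqrt N}.$$

Dale's law reads $w^i\ge0$, and

$$h_i(\xi^\mu)=(Xw^i)_\mu+\sum_jJ_{ij}p_j-\theta_i.\tag{6}$$

### Standard tools

A random vector $Y$ is $\Lambda$-subgaussian if $\mathbb Ee^{v\cdot Y}\le e^{\Lambda^2|v|^2/2}$ for all $v$.

**(T1)** A $\Lambda$-Lipschitz map of a Gaussian vector with identity covariance is $\Lambda$-subgaussian after centering [12, Theorem 5.5].

**(T2)** Suppose that a matrix with $O(N)$ rows and columns has independent $\Lambda$-subgaussian rows, and fix a small $\delta>0$. W.h.p. its norm is at most $C\Lambda\sqrt N$, and all its submatrices with at most $\delta N$ rows and columns have norm at most $C\Lambda\sqrt{N\delta\log(1/\delta)}$. If $A$ has $n\ge cN$ columns and independent, bounded, centered entries of unit variance, then w.h.p. all such submatrices of $AA^{\mathsf T}/n-\mathrm{Id}$ have norm at most $C\sqrt{\delta\log(1/\delta)}$. These are the usual net bounds [13, Chapter 4], with a union bound over submatrices. In particular $\|X\|\le C$ w.h.p.

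**(T3)** Let $G,\gamma,\gamma'$ have independent standard Gaussian entries. Let $\psi$ be continuous and convex–concave on a product of compact convex sets. Then [14, Theorem II.1 and eq. 21]

$$\Pr\Big[\min_w\max_a\,(a\cdot Gw+\psi)>x\Big]\le2\Pr\Big[\min_w\max_a\,\big(|w|\,\gamma'\!\cdot a-|a|\,\gamma\cdot w+\psi\big)\ge x\Big].$$

# Supplementary Information

## 1. Approximate solutions

The first lemma is of a standard type. It combines the Gaussian comparison approach to the perceptron [15] with Lindeberg's replacement method [16].

**Lemma 1.** *Let $Y$ have $O(N)$ rows and columns, and let the entries of $\sqrt NY$ be independent, bounded and centered, with unit variance. Let $\mathcal W$ be a closed convex set of vectors with entries in $[-M,M]$. Let $\mathcal H$ be a product of closed intervals that meet $[-M,M]$. Both sets may be random, independently of $Y$. Suppose that, for independent standard Gaussian vectors $\gamma,\gamma'$, w.h.p. some $w\in\mathcal W$ satisfies*

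$$\gamma\cdot w/\sqrt N\ge\operatorname{dist}\big(|w|\gamma'/\sqrt N,\ \mathcal H\big).\tag{S.1}$$

*Then $\mathbb E\min_{w\in\mathcal W}\operatorname{dist}^2(Yw,\mathcal H)=o(N)$.*

**Proof.** Write $\operatorname{dist}(x,\mathcal H)=\max_a[a\cdot x-\sup_{h\in\mathcal H}a\cdot h]$, where $a$ ranges over the part of the unit ball on which the supremum is finite. For Gaussian $Y$, the second problem in (T3) has value zero under (S.1). The minimal distance is therefore at most $1$ w.h.p. It never exceeds $C(1+\|Y\|)\sqrt N$, so the claim holds for Gaussian $Y$.

For general $Y$, fix $\varepsilon>0$. Let $\ell_\mu$ be the squared distance to the $\mu$-th interval, convolved with a smooth symmetric bump of width $\varepsilon$. Then $|\ell_\mu'|\le2\sqrt{\ell_\mu}$, and $\ell_\mu''$, $\ell_\mu'''$ are bounded. Define

$$F=-\varepsilon^2\log\sum_w\exp\Big(-\varepsilon^{-2}\sum_\mu\ell_\mu\big((Yw)_\mu\big)\Big),$$

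where $w$ runs over an $\varepsilon\sqrt N$-net of $\mathcal W$ of size $(C/\varepsilon)^{CN}$. In expectation, $F$ is within $C\varepsilon N$ of the minimum in the lemma.

The third derivative of $F$ in $Y_{\mu j}$ is bounded by $C_\varepsilon\langle1+\ell_\mu^{3/2}\rangle$, where the brackets denote the Gibbs average. Removing the $\mu$-th factor from the Gibbs weights can only increase this average, because that factor decreases with $\ell_\mu$. The remaining weights are independent of row $\mu$, and $(Yw)_\mu$ has bounded moments. Replacing one entry by a Gaussian thus changes $\mathbb EF$ by $O(N^{-3/2})$, and replacing all entries changes it by $O(\sqrt N)$. Let $\varepsilon\to0$. ∎

Let $\Delta$ and $B$ be the minimizers in eq. 4. Put $B_j=B$ on E and $B_j=-\rho B$ on I. Stationarity gives

$$\mathbb E\,y(Z-y\Delta)_+=0,\qquad f\,\mathbb E(Z-B)_+=\rho(1-f)\,\mathbb E(Z+\rho B)_+.\tag{S.2}$$

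Hence $B>0$ for $\rho<\rho_0$, and $B=0$ for $\rho=\rho_0$. The function $D$ is continuous.

## 2. Upper bounds

### 2.1 High loads require strong excitation

**Lemma 2.** *Let $p_E=p_I$ and $\alpha>\alpha_0D(\rho)$. W.h.p., in every admissible network, all but $o(N)$ neurons satisfy $B\,(S_i^E-\rho S_i^I)\ge c\sqrt N$.*

**Proof.** Fix $i$, condition on the labels $y_\mu=2\xi_i^\mu-1$, and put $A=\alpha/\alpha_0>D(\rho)$. We apply Lemma 1 to $X^{\mathsf T}$ without its $i$-th row, with

$$\mathcal H=\prod_j\big(-\infty,\sqrt A\,B_j\big],\qquad\mathcal W=\Big\{a:\ 0\le y_\mu a_\mu\le M,\ \sum_\mu a_\mu=0,\ \sum_\mu y_\mu a_\mu\ge c_1N\Big\}.$$

Take $a_\mu=y_\mu(y_\mu\gamma_\mu-y_\mu\Delta)_+$. By (S.2), $\sum a_\mu=o(N)$, and both $|a|^2/N$ and $\gamma\cdot a/N$ tend to $A$. The two sides of (S.1), divided by $\sqrt N$, tend to $A$ and $\sqrt{AD(\rho)}<A$. This strict inequality survives truncating $a$ at a large $M$ and slightly shrinking its entries of one sign to make their sum zero. The resulting vector lies in $\mathcal W$ if $c_1$ is small.

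Thus, w.h.p., some $a\in\mathcal W$ has $\operatorname{dist}(X^{\mathsf T}a,\mathcal H)=o(\sqrt N)$. By Markov's inequality this holds simultaneously for all but $o(N)$ neurons. For such a neuron, admissibility and eq. 6 give

$$\kappa c_1N\le\sum_\mu a_\mu h_i(\xi^\mu)=w^i\cdot X^{\mathsf T}a\le\sqrt{ANp(1-p)}\;B\,(S_i^E-\rho S_i^I)+o(N).\qquad∎$$

### 2.2 Collapse

For $a\in\{E,I\}$ put $d^a_{i\mu}=\sum_{j\in a}J_{ij}(\xi_j^\mu-p_a)$. Since $\|X\|\le C$, every admissible network has $\sum_\mu(d_{i\mu}^a)^2\le CN$. The input $h_i(\xi^\mu)$ takes each sign for at least $cN$ memories, so eq. 6 implies

$$|p_ES_i^E-p_IS_i^I-\theta_i|\le C.\tag{S.3}$$

**Lemma 3.** *Fix $\nu\in\{0,1\}$, $T$ and $\sigma$, and let $\sqrt N\log N\le k=o(N)$. Suppose that all but $k$ neurons of an admissible network satisfy $S_i^E\ge c\sqrt N$ and*

$$|\nu-p_E|\,S_i^E(1-e^{-t})\ge|\nu-p_I|\,S_i^I(1-e^{-rt})-C,\qquad0\le t\le T.\tag{S.4}$$

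*Then all but $O(N/\log N)$ memories have the following property. Start from the memory and set each excitatory neuron to $\nu$ independently with probability $q=C'\sqrt{k/N}$, with $C'$ large. W.h.p., all but $2k$ of the neurons updated by time $T$ are in state $\nu$.*

**Proof.** All but $O(N/\log N)$ memories satisfy $\sum_{i,a}(d_{i\mu}^a)^2\le N\log N$. Fix one. Call $i$ exceptional if it violates the hypotheses or has some $|d_{i\mu}^a|>N^{1/4}$. There are at most $2k$ exceptional neurons.

Let $\tilde s(t)$ have the same initial state and clocks as $s(t)$, but let each of its updates produce $\nu$. For nonexceptional $i$, (S.3) gives

$$(2\nu-1)\,\mathbb Eh_i(\tilde s(t))=|\nu-p_E|\,S_i^E\,(1-e^{-t}+qe^{-t})-|\nu-p_I|\,S_i^I\,(1-e^{-rt})+O(N^{1/4}).$$

The coordinates of $\tilde s(t)$ are independent. The excitatory and inhibitory parts of $h_i(\tilde s(t))$ are each monotone in $t$. Hoeffding's inequality on a time grid of mesh $N^{-1/2}$ therefore shows that w.h.p. every $h_i(\tilde s(t))$ stays within $\log N$ of its mean.

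By (S.4), for large $C'$ we obtain $(2\nu-1)h_i(\tilde s(t))\ge\Gamma\sqrt{2k}+\sqrt k$ throughout $[0,T]$. As long as $s$ and $\tilde s$ differ only at exceptional neurons, their inputs differ by at most $\Gamma\sqrt{2k}$. W.h.p. no noise term before time $T$ exceeds $\log N$ in size. Induction over the updates shows that $s$ and $\tilde s$ agree at all other neurons up to time $T$. ∎

In this lemma $n(0)=o(N)$ and $n(T)\ge cN$, so the memory is not robust.

### 2.3 Necessity in Theorem 2

Fix $i$, let $\bar y$ be the mean of its labels, and put $v_j=\sum_\mu(y_\mu-\bar y)(\xi_j^\mu-p_j)$ for $j\ne i$. Given the labels, the $v_j$ are independent, with $\mathbb Ev_j^8\le CN^4$. Chebyshev's inequality gives $|v|_4^4\le CN^3$ with probability $1-O(1/N)$. Hence this bound holds w.h.p. for all but $\log N$ neurons. For these, Hölder's inequality gives

$$cN\le\sum_\mu(y_\mu-\bar y)h_i(\xi^\mu)=\sum_jJ_{ij}v_j\le\big(\Gamma(S_i^E+S_i^I)\big)^{1/2}|v|_4 .$$

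Together with (S.3) and $\theta_i=1$, this yields $S_i^E\ge c\sqrt N$ and $p_ES_i^E=p_IS_i^I+O(1)$.

If $r\le1$, (S.4) follows with $\nu=0$. If $1<r\le\phi^2$, it follows with $\nu=1$, because $1-e^{-rt}\le r(1-e^{-t})$. Lemma 3 with $k=\sqrt N\log N$ proves the collapse.

Now let $\sigma>0$. By Markov's inequality, some set $K$ of switched neurons that causes collapse w.h.p. has $|K|\le2qN$ and $\sum_{i\in K}h_i(\xi^\mu)^2\le qN\log^2N$. Start from $\xi^\mu$. The first $|K|$ updates visit exactly $K$ with probability at least $(CN)^{-|K|}$. Each yields $\nu$ with probability at least $c\exp(-h_i(\xi^\mu)^2/\sigma^2)$, because earlier switches only move the inputs toward $\nu$. The product is at least $\exp(-CN^{3/4}\log^{5/2}N)$, which proves the last assertion.

### 2.4 Upper bounds in Theorem 1

For (a), let $\alpha$ exceed the value in eq. 5. If $r\ge\rho_0$, Lemma 2 with $\rho=\rho_0$ and $B=0$ shows that no admissible network exists.

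If $r<\rho_0$, choose $\rho\in(r,\rho_0)$ with $\alpha>\alpha_0D(\rho)$. Then $S_i^E\ge\rho S_i^I+c\sqrt N$ for all but $o(N)$ neurons. This implies (S.4) with $\nu=0$ for small $T$, and for every $T$ when $r\ge1$. Lemma 3 applies.

For (b), the case $r\le1$ is covered by section 2.3. If $\alpha>\alpha_b$, Lemma 2 with $\rho=1$ contradicts (S.3), so no admissible undriven network exists. ∎

## 3. Construction of robust networks

We treat two cases together.

- **Case 1:** $p_E=p_I$, $0<\rho<r$ and $\alpha<\alpha_0D(\rho)$.
- **Case 2:** $\rho=p_I/p_E$, $r>r^\star$, and $\alpha$ is below a constant depending on $f,p_E,p_I$.

The network will be undriven whenever $\rho=p_I/p_E$. Case 1 gives the lower bounds in Theorem 1, on letting $\rho\uparrow\min\{r,\rho_0\}$ or taking $\rho=1$. Case 2 completes Theorem 2. The constants below are chosen in the order

$$(\kappa,M,\beta),\quad L,\quad\tau,\quad\omega,\quad\eta,\quad\delta_1,\quad\sigma_0,$$

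with $L$ large and each later constant small in terms of its predecessors.

### 3.1 Blocks and a correction map

Divide each population into $L$ equal parts, and let the block $G_g$ be the union of the $g$-th parts. A fraction $1/L$ of the inhibitory neurons in $G_g$ form its set $R_g$ of sentinels. All other neurons are *ordinary*.

The ordinary neurons of one type in one block form a *cell*, of size $n_E$ or $n_I$. The *sources* of block $g$ are the ordinary neurons outside it. Let $X_g$ consist of the corresponding columns of $X$. It is independent of the labels in $G_g$.

The next lemma turns a small Euclidean error into a small error in every coordinate. The idea comes from iterative constructions of Kashin representations [17].

**Lemma 4.** *There is $c_0>0$, depending only on $p_E,p_I$ and an upper bound on $\alpha$, such that w.h.p. over $X_g$ the following holds. For each $\tau>0$ there is a $C$-Lipschitz map $\mathcal C_\tau$ from $\mathbb R^P$ to vectors on the sources. Its values sum to zero on every cell and have entries in $[-\tau,\tau]$. Moreover,*

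$$|X_g\mathcal C_\tau(x)-x|_\infty\le\tau\qquad\text{whenever }|x|\le c_0\tau\sqrt N .$$

**Proof.** Pair the sources within each cell, obtaining $n'\ge N/4$ pairs. Let $A$ have the column $\sqrt{N/(2n')}\,(X_{\cdot j}-X_{\cdot j'})$ for each pair $(j,j')$. Let $\tilde A$ be $A$ stacked above the $n'\times n'$ identity, and put $K=\mathrm{Id}-\tilde A\tilde A^{\mathsf T}$. By (T2), $\|K\|\le C$. Also, for some $\delta>0$, its submatrices with at most $2\delta N$ rows and columns have norm at most $1/2$.

Put $\hat x=(x,0)$, and let $\mathsf S$ apply $t\mapsto\operatorname{sgn}(t)(|t|-\tau/2)_+$ to each coordinate. Consider the map $a\mapsto\mathsf S(\hat x+Ka)$ on the closed set

$$\{a:\ |a|\le2c_0\tau\sqrt N,\ |\operatorname{supp}a|\le\delta N\}.$$

An image vector has at most $4(1+2C)^2c_0^2N\le\delta N$ nonzero entries if $c_0$ is small. The submatrix bound then shows that its norm is at most $|x|+|a|/2$, and that the map is a $1/2$-contraction of this set.

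The fixed point $a$ is $2$-Lipschitz in $x$, and $|\hat x-\tilde A\tilde A^{\mathsf T}a|_\infty\le\tau/2$. Assign to the two members of each pair the corresponding entry of $\pm\sqrt{N/(2n')}\,\tilde A^{\mathsf T}a$. This defines $\mathcal C_\tau$ on the ball. Extend it by first projecting $x$ onto the ball. ∎

### 3.2 Weights that depend smoothly on the labels

Generate the labels of a neuron $i$ of type $a$ as $\xi_i^\mu=\mathbf 1\{z_\mu^i>0\}$. The $z^i_\mu$ are independent Gaussians of unit variance, with the mean that gives coding level $p_a$. Expectations over $z$ use the law of the relevant type, with $X_g$ fixed.

For $0<\omega<\beta$ define

$$e_1(z)=\min\{1,|z|/\omega\},\qquad e_2(z)=\min\{1,(|z|/\beta-1)_+\},$$

$$\mathcal I_a(z)=\operatorname{sgn}(z)\cdot\big[\kappa_ae_1(z),\ \kappa_ae_1(z)+M'e_2(z)\big].$$

In Case 1, $\kappa_E=\kappa_I=\kappa$ and $M'=M$. In Case 2, $\kappa_E=2\kappa$, $\kappa_I=\kappa$ and $M'=0$. The endpoints of $\mathcal I_a(z)$ are Lipschitz in $z$.

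The mean weights $m_E,m_I$ will satisfy

$$Ln_Em_E/|\varsigma_E|=\rho\,(Ln_I+|R_g|)\,m_I/|\varsigma_I|.\tag{S.5}$$

**Lemma 5.** *There are $\kappa,M,\beta>0$ and, for each large $L$, numbers $m_E,m_I\in[\kappa,M]$ satisfying (S.5), such that for each $\omega<\beta$ the following holds w.h.p. over $X_g$. There are bounded constants $\Delta_E,\Delta_I$ and maps $W_E,W_I$ from $\mathbb R^P$ to vectors on the sources, with Lipschitz constants bounded in $N$, such that:*

1. *Their values have entries in $[\kappa/2,M+\kappa]$, with average $m_E$ on each excitatory cell and $m_I$ on each inhibitory cell.*
2. *$\mathbb EW_E(z)=\mathbb EW_I(z)$.*
3. *With probability at least $1-e^{-cN}$, each coordinate $\mu$ of $H_a(z)=X_gW_a(z)+\Delta_a$ is within $\kappa/100$ of $\mathcal I_a(z_\mu)$.*

**Proof.** *Case 1.* Write $D=D(\rho)$ and put $\Delta_a=\sqrt D\,\Delta$. Consider $w_j=(\gamma_j-B_j)_+$. By (S.2), both $|w|^2/N$ and $\gamma\cdot w/N$ tend to $D$, and the ratio of its sums over E and I tends to $\rho$. For the half-lines $\operatorname{sgn}(z_\mu)[0,\infty)-\Delta_a$, the two sides of (S.1), divided by $\sqrt N$, tend to $D$ and $\sqrt{\alpha D/\alpha_0}<D$.

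This strict inequality survives the following changes, uniformly in $\omega<\beta$, when $M,L$ are large and $\kappa,\beta$ are small.

- Truncate $w$ at $M/2$ and delete the $O(N/L)$ coordinates that are not sources.
- Choose $m_E,m_I$ slightly above the limiting averages of $w$, subject to (S.5). Add to each cell the constant that makes its average $m_a$, and take $\kappa$ below these constants.
- Replace the half-lines by $\mathcal H(z)=\prod_\mu(\mathcal I_a(z_\mu)-\Delta_a)$.

Lemma 1 therefore applies to the set $\mathcal W$ of vectors with entries in $[\kappa,M]$ and cell averages $m_a$.

Let $W^0(z)$ minimize $\lambda|w|^2+\operatorname{dist}^2(X_gw,\mathcal H(z))$ over $\mathcal W$. The objective is strongly convex and its gradient is Lipschitz in $z$, so $W^0$ is Lipschitz. So is the vector $x(z)$ from $X_gW^0(z)$ to its nearest point in $\mathcal H(z)$. W.h.p. over $X_g$, we have $\mathbb E|x(z)|^2\le\lambda M^2N+o(N)$.

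For a small constant $\lambda$, (T1) gives $|x(z)|\le c_0\kappa\sqrt N/100$ with probability at least $1-e^{-cN}$. Take $W_E=W_I=W^0+\mathcal C_{\kappa/100}(x)$.

*Case 2.* Take $\kappa=\beta=1$. Choose $m_a\in[1,M]$ satisfying (S.5), where $M$ depends only on $f,p_E,p_I$. Let $m$ be the vector on the sources with entries $m_a$. Let $x_a(z)_\mu$ be the single point of $\mathcal I_a(z_\mu)$.

W.h.p. both $|X_gm|$ and $\sup_z|x_a(z)|$ are at most $C\sqrt{\alpha N}$. For small $\alpha$, Lemma 4 applies to these vectors with $\mathcal C=\mathcal C_{1/300}$. Take

$$W_a(z)=m+\mathcal C(-X_gm)+\mathcal C(x_a(z))-\mathbb E\,\mathcal C(x_a(z)),\qquad\Delta_a=\mathbb E\,x_a(z)_\mu.\qquad∎$$

### 3.3 The network

The margin given by Lemma 5 vanishes near $z_\mu=0$. The missing input is

$$x'_a(z)_\mu=\kappa_a\operatorname{sgn}(z_\mu)\,(1-e_1(z_\mu)).$$

This function is discontinuous. However, the law of each coordinate consists of an atom at zero and a density bounded below on $(-\kappa_a,\kappa_a)$. Its quantile function is thus Lipschitz, so $x'_a(z)$ has the same *law* as a Lipschitz map of a Gaussian vector.

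Let $i\in G_g$ have type $a$. Put $w_j^i=m_E$ or $m_I$ for $j\in G_g$, according to the type of $j$. Put $w_j^i=0$ for sentinels of other blocks. Let $x^g\in\mathbb R^P$ be the contribution of these fixed weights to $Xw^i$. On the sources put

$$w^i=W_a(z^i)+\mathcal C_\tau(x'_a(z^i))-\mathbb E\,\mathcal C_\tau(x'_a(z))+\mathcal C_{\kappa/100}(-x^g).$$

We have $|x^g|\le CM\sqrt{N/L}$. Except with exponentially small probability, $|x_a'(z)|\le C\sqrt{\omega N}$. Lemma 4 therefore applies to both vectors when $L$ is large and $\omega$ is small. We take $\tau\le\kappa/1000$, so all weights are nonnegative and bounded.

Set $\theta_i=\sum_jJ_{ij}p_j-\Delta_a-b_i$. For ordinary neurons, the offsets $b_i$ are independent and uniform on $[-\kappa/20,\kappa/20]$. In each $R_g$, half of the offsets equal $\kappa/2$ and half equal $-\kappa/2$. W.h.p., for all $i$ and $\mu$,

$$\big|h_i(\xi^\mu)-H_a(z^i)_\mu-x_a'(z^i)_\mu-d_\mu^g-b_i\big|\le3\tau.\tag{S.6}$$

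Here $d^g=x^g+X_g\mathcal C_{\kappa/100}(-x^g)$ satisfies $|d^g|_\infty\le\kappa/100$. The quantity $(2\xi_i^\mu-1)(H_a+x_a')_\mu$ is at least $\kappa_a-\kappa/100$. When $|z_\mu^i|\le\beta$, it is also at most $\kappa_a+\kappa/100$.

Two small changes finish the construction. First, delete the self-couplings. Second, if $\rho=p_I/p_E$, then (S.5) shows that $\theta_i$ is bounded. In that case add $(1-\theta_i)/(fp_EN)$ to each excitatory weight $J_{ij}$, $j\ne i$, and reset $\theta_i$ to $1$.

These changes preserve Dale's law. Within distance $\delta_1N$ of a memory, they alter each input by at most $C\delta_1+o(1)\le\tau$. The network is thus admissible, with margin $0.4\kappa$.

Before these changes, $w^i=\bar w^g+\zeta^i$, where $\bar w^g$ consists of the fixed weights and $\mathbb EW_a+\mathcal C_{\kappa/100}(-x^g)$. This decomposition has two properties.

- The vector $\bar w^g$ is nonnegative, bounded and shared by the whole block. Its average on *every* cell of type $a$ is $m_a$. It equals $m_I$ on $R_g$ and zero on the other sentinels.
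- Given $X_g$, the vectors $\zeta^i$, $i\in G_g$, are independent and $C$-subgaussian. Indeed, each is a sum of two centered vectors covered by (T1).

## 4. Dynamics near a memory

Fix $\mu$. Write $v=s-\xi^\mu$ and $n=|\operatorname{supp}v|$, and assume $n\le\delta_1N$. Define the common inputs

$$u_g=\sum_j\frac{\bar w_j^gv_j}{\varsigma_j\sqrt N}.$$

Let $\pi_j$ be the probability that an update makes $j$ active, minus $\xi_j^\mu$. The generator $\mathcal L$ of the dynamics satisfies

$$\mathcal Lv_j=r_j(\pi_j-v_j),\qquad\mathcal L|v_j|=r_j(|\pi_j|-|v_j|).$$

Put $q=\Pr[\sigma Z>\tau]\le e^{-\tau^2/2\sigma^2}$. The constants in the displayed estimates of sections 4.2 and 4.3 do not depend on $\tau,\omega,\eta,\delta_1$ or $\sigma$.

### 4.1 Responses of individual neurons

Let $\tilde J_{ij}=\zeta_j^i/(\varsigma_j\sqrt N)$, and apply (T2) to each block of rows. For small $\delta_1$, w.h.p. every submatrix of $\tilde J$ with at most $\delta_1N$ rows and columns has norm at most $\tau\sqrt\eta$.

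Call $i$ *disturbed* if $|(\tilde Jv)_i|>\tau$. In every state, at most $\eta n$ neurons are disturbed, since $\lceil\eta n\rceil$ such rows would violate the norm bound. For undisturbed $i\in G_g$, (S.6) gives

$$\big|h_i(s)-H_a(z^i)_\mu-x_a'(z^i)_\mu-d_\mu^g-b_i-u_g\big|\le5\tau.\tag{S.7}$$

Undisturbed neurons of $G_g$ consequently behave as follows.

**(P1)** An ordinary neuron has $|\pi_j|\le q$ if $|u_g|\le0.9\kappa$.

**(P2)** A sentinel has $|\pi_j|\le q$, unless $|u_g|>0.4\kappa$ and $\pi_j$ has the sign of $u_g$.

**(P3)** If $u_g\ge0.6\kappa$, a sentinel with $-\beta\le z_\mu^j<0$ and $b_j=\kappa/2$ has $\pi_j\ge1-q$. The mirror statement holds for $u_g\le-0.6\kappa$.

By Hoeffding's inequality, w.h.p. each class of sentinels in (P3) has at least $cN$ members, for all $g$ and $\mu$.

Put $\hat m=m_I/|\varsigma_I|$ and $\varrho_g=(r\hat m/N)\sum_{j\in R_g}\pi_j$. By (P2) and (P3), there is a constant $a_0>0$, fixed before $\tau$, such that for small $q$ and $\delta_1$,

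$$|\varrho_g|\le C,\qquad\varrho_g\operatorname{sgn}(u_g)\ge a_0\quad\text{if }|u_g|\ge0.6\kappa.\tag{S.8}$$

### 4.2 Feedback from the ordinary neurons

**Lemma 6.** *W.h.p., for all but a bounded number of memories, there are functions $\Psi_1,\dots,\Psi_L$ with $u\Psi_g(u)\ge0$ that vanish on $[-0.9\kappa,0.9\kappa]$ and satisfy*

$$\frac{\mathcal Lu_g}{\sqrt N}=-\sum_{g'}\Psi_{g'}(u_{g'})-\varrho_g+O(\tau+\omega+q+\delta_1)\tag{S.9}$$

*for every $g$ and every state with $n\le\delta_1N$.*

**Proof.** Fix a cell of type $a$ in $G_{g'}$. Let $\chi(x)=\Pr[b_j+x>0]$ for an ordinary neuron, which is a Lipschitz function. Define

$$Q_\mu^x(z)=e_1(z_\mu)\Big[\chi\big(H_a(z)_\mu+x\big)-\mathbf 1\{z_\mu>0\}\Big].$$

The vector $Q^x(z)$ is Lipschitz in $z$, because $e_1$ removes the jump. By (T1) and (T2), the matrix with rows $Q^x(z^j)-\mathbb EQ^x$, for $j$ in the cell, has norm $O(\sqrt N)$. Hence

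$$\sum_\mu\Big(\sum_j\bar w_j^g\,[Q_\mu^x(z^j)-\mathbb EQ_\mu^x]\Big)^2\le C_{\omega}N^2,$$

where, exceptionally, the constant depends on $\omega$. This holds however $\bar w^g$ depends on the labels. So the inner sum exceeds $\tau N$ in size for only a bounded number of $\mu$.

Discard these memories, for all $g$, all cells and all $x$ in a grid of mesh at most $\tau$ on $[-M-4\kappa,M+4\kappa]$. Beyond this range the expressions below are constant in $x$, on the event of Lemma 5(3).

Put $x=u_{g'}+d_\mu^{g'}$. By (S.7), an undisturbed neuron of the cell with $|z_\mu^j|\ge\omega$ satisfies

$$\mathbf 1\{H_a(z^j)_\mu+b_j+x>6\tau\}-q\ \le\ \pi_j+\xi_j^\mu\ \le\ \mathbf 1\{H_a(z^j)_\mu+b_j+x>-6\tau\}+q.$$

The other neurons number $O((\omega+\delta_1)N)$. Round $x\pm6\tau$ outward to the grid, multiply by $\bar w_j^g\ge0$, and sum over the cell.

The offsets are independent of the $z^j$ and of $\bar w^g$. Hoeffding's inequality therefore lets us replace the indicators by $\chi$, with error $o(N)$, for all $\mu$ and all grid points at once. Inserting the factor $e_1$ costs $O(\omega N)$. Since $\bar w^g$ has average $m_a$ on the cell, we obtain

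$$\frac1N\sum_j\bar w_j^g\pi_j=\frac{m_an_a}N\,F_a(u_{g'})+O(\tau+\omega+q+\delta_1).$$

Here $F_a(u)$ is the expectation of $Q_\mu^x$ at $x=u+d_\mu^{g'}$, restricted to $|z_\mu|\ge\omega$ and to the event of Lemma 5(3). This restriction costs $O(\omega)$. The function $F_a$ does not depend on $g$, satisfies $uF_a(u)\ge0$, and vanishes for $|u|\le\kappa_a-0.1\kappa$.

The terms $v_j$ contribute $O(\delta_1)$ to $\mathcal Lu_g/\sqrt N$, and the sentinel terms $\pi_j$ contribute $-\varrho_g$. This proves (S.9) with

$$\Psi_{g'}=\frac{m_In_I}{N|\varsigma_I|}\,\big(rF_I-\hat\rho F_E\big),\qquad\hat\rho=\rho\Big(1+\frac{|R_g|}{Ln_I}\Big).$$

It remains to check the sign. Note that $\hat\rho\to\rho$ as $L\to\infty$. In Case 1, $F_E=F_I$ and $\hat\rho<r$.

In Case 2, $F_E(u)\ne0$ requires $|u|>1.9\kappa$. Then $F_I(u)$ equals $1-p_I$ or $-p_I$, according to the sign of $u$, up to $O(\omega)$. Also $-p_E\le F_E\le1-p_E$. The condition $r>r^\star$ says exactly that $r(1-p_I)>\rho(1-p_E)$ and $rp_I>\rho p_E$, so the sign is correct. ∎

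### 4.3 A Lyapunov function

Fix a memory covered by Lemma 6. Let $k$ be the number of errors among ordinary neurons and $k_g$ the number in $R_g$.

**Common inputs.** Put $\operatorname{smax}(u)=\lambda^{-1}\log\sum_ge^{\lambda u_g}$, with $\lambda\ge20\kappa^{-1}\log L$. Let $\psi$ be smooth and convex, zero on $(-\infty,0.7\kappa]$, and of slope $1$ on $[0.8\kappa,\infty)$. Define

$$\Phi(u)=\psi(\operatorname{smax}(u))+\psi(\operatorname{smax}(-u)).$$

Write $\vartheta_\pm=\psi'(\operatorname{smax}(\pm u))$ and $\vartheta=\vartheta_++\vartheta_-$. Then $\nabla\Phi=\vartheta_+\mathbf p^+-\vartheta_-\mathbf p^-$ for probability vectors $\mathbf p^\pm$. We pair this gradient with the three terms of (S.9).

The first term contributes $-(\vartheta_+-\vartheta_-)\sum_g\Psi_g(u_g)$, which is nonpositive. Indeed, if $\vartheta_+>\vartheta_-$, then $\vartheta_-<1$. Hence every $u_g>-0.8\kappa$, and every $\Psi_g(u_g)\ge0$. The opposite case is symmetric.

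If $\vartheta_+>0$, the vector $\mathbf p^+$ gives weight at most $Le^{-\lambda\kappa/10}$ to blocks with $u_g<0.6\kappa$. The mirror statement holds for $\mathbf p^-$. For large $\lambda$, (S.8) shows that the second term contributes at most $-a_0\vartheta/2$.

The error term contributes at most $a_0\vartheta/4$ when $\tau,\omega,q,\delta_1$ are small.

Since $\psi'\ge0$ and $\psi'''$ is bounded, $\psi''\le C\sqrt{\psi'}$. Thus the Hessian of $\Phi$ is $O(\sqrt\vartheta)$, and its third derivatives are bounded. The jumps of $u$ have size $O(N^{-1/2})$ and total rate $O(N)$. Taylor's formula gives

$$\mathcal L(\sqrt N\Phi)\le-\tfrac14a_0\vartheta N+C\sqrt{\vartheta N}+C\le-\tfrac18a_0\vartheta N+C.$$

Both $\mathcal L\Phi$ and $\vartheta$ vanish unless some $|u_g|\ge0.6\kappa$, which requires $n\ge c\sqrt N$. Therefore

$$\mathcal L(\sqrt N\Phi)\le-\tfrac18a_0\vartheta N+Cn/\sqrt N.\tag{S.10}$$

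**Ordinary neurons.** Put $\mathcal E=\eta n+qN+\vartheta N$. If some $|u_g|>0.9\kappa$, then $\vartheta\ge1$. By (P1), the sum of $|\pi_j|$ over ordinary neurons is therefore always at most $\mathcal E$. Hence

$$\mathcal Lk\le-\min\{1,r\}\,k+C\mathcal E.\tag{S.11}$$

**Sentinels.** Let $\varphi$ be smooth, even and convex, with $\varphi(0)=0$ and $\varphi'=\operatorname{sgn}$ outside $[-0.3\kappa,0.3\kappa]$. Put

$$U_g=k_g+\sqrt N\,\varphi(u_g)/\hat m.$$

Write $u_g=u_g^0-\hat m\,v(R_g)/\sqrt N$, where $v(R_g)=\sum_{j\in R_g}v_j$ and $|u_g^0|\le Ck/\sqrt N$. The first-order part of $\mathcal LU_g$ is

$$r\sum_{j\in R_g}\big(|\pi_j|-\varphi'(u_g)\pi_j\big)-rk_g+r\varphi'(u_g)\,v(R_g)+O(k+\mathcal E).$$

By (P2), the sum is at most $2(qN+\eta n)$. Since $u_g\varphi'(u_g)\ge0$, we also have $\varphi'(u_g)v(R_g)\le Ck$.

The Taylor remainder vanishes unless $|u_g|\le0.4\kappa$. In that case (P2) shows that $u_g$ jumps at a rate at most $C(n+\mathcal E)$, and each jump contributes $O(N^{-1/2})$. Thus

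$$\mathcal LU_g\le-rk_g+C\big(k+\mathcal E+n/\sqrt N\big).\tag{S.12}$$

**Combination.** Define

$$V=k+\varepsilon_1\sum_gU_g+K\sqrt N\,\Phi .$$

Choose $\varepsilon_1<1$ so small that (S.11) absorbs the terms $Ck$ in (S.12). Choose $K$ so large that (S.10) absorbs all terms $\vartheta N$. Then choose $\eta$ small. For large $N$ and all states with $n\le\delta_1N$,

$$\varepsilon_1n\le V\le Cn,\qquad\mathcal LV\le-cV+CqN.\tag{S.13}$$

The jumps of $V$ are bounded by a constant.

### 4.4 Retrieval and lifetime

It suffices to prove eq. 2 for small $\varepsilon$. With the constants of (S.13), put

$$Y(t)=V(t)-V(0)e^{-ct}-CqN/c-\varepsilon N,$$

and stop the process when $Y\ge\varepsilon N$. If $\delta,\sigma_0,\varepsilon$ are small, then $n\le\delta_1N$ until it stops. The drift of $Y$ is then at most $-cY-c\varepsilon N$. For $\lambda=c'\varepsilon$ with $c'$ small,

$$(\partial_t+\mathcal L)e^{\lambda Y}\le e^{\lambda Y}\big(-c\lambda Y-c\lambda\varepsilon N+C\lambda^2N\big)\le-c\lambda Ye^{\lambda Y}\le c.$$

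The probability of stopping by time $t$ is therefore at most $(1+ct)e^{-c'\varepsilon^2N}$. Since $\varepsilon_1n\le V\le Cn$, this proves eq. 2 after rescaling $\varepsilon$.

If $\sigma=0$, then $q=0$ and the stopped process $e^{ct}V(t)$ is a supermartingale. The probability that it has not stopped and $n(t)\ge1$ is at most $CNe^{-ct}$. This tends to zero at $t=C\log N$ for large $C$, and $\xi^\mu$ is absorbing.

Every memory covered by Lemma 6 is thus robust. This completes the proofs of Theorems 1 and 2. ∎
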